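# The ODE Method from Almost Every Initialization: Necessary and Sufficient Conditions for Stability under Markovian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Borkar-Meyn theorem guarantees bounded stochastic approximation iterates when every solution of a limiting equation, the ODE@∞, tends to zero. Liu, Chen, and Zhang extended it to Markovian noise that obeys only a form of the law of large numbers. We study the converse under the same averaging condition on the noise, for Lebesgue almost every initial point.

Suppose the directions of the ODE@∞ follow a hyperbolic flow, possibly a chaotic one, and exclude a critical case of zero growth. Then the iterates avoid escaping to infinity if and only if *almost every* solution of the ODE@∞ tends to zero. If the mean ODE has no cycle through infinity, the same condition is equivalent to boundedness. We also determine the exact rates of divergence. These results follow from an entropy inequality for the occupation measures of the iterates, which assumes neither stability, hyperbolicity, nor noise excitation. For small harmonic learning rates and finite noise chains, we give a second exact criterion that makes no assumption on the dynamics. Finally, we exhibit an instance of linear Q-learning that converges almost surely although its mean ODE has exponentially diverging solutions.

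## 1. Introduction

A stochastic approximation algorithm starts from $x_0\in\mathbb R^d$ and computes
$$x_{n+1}=x_n+\alpha(n)H(x_n,Y_{n+1}),\qquad n=0,1,\dots\tag{1}$$
where $\{\alpha(n)\}$ are deterministic learning rates and $\{Y_n\}$ is a Markov chain on a general space. The ODE method compares (1) with
$$\dot x=h(x),\qquad h(x)\doteq\mathbb E[H(x,y)].\tag{2}$$
The comparison normally requires stability, meaning $\sup_n\|x_n\|<\infty$. Borkar and Meyn (2000) obtain stability from global asymptotic stability of
$$\dot x=h_\infty(x),\qquad h_\infty(x)\doteq\lim_{c\to\infty}h(cx)/c.\tag{ODE@∞}$$
Liu et al. (2025) show that this test remains valid under very weak assumptions on Markovian noise.

These theorems do not say what happens when the test fails. Consider a planar ODE@∞ given in polar coordinates by $\dot r=r\cos\vartheta$ and $\dot\vartheta=\sin\vartheta$. Solutions on one ray grow exponentially, while all others turn away from that ray and decay. In higher dimensions, the direction can move chaotically, with growing and decaying solutions interleaved. To decide stability, one must determine which solutions the algorithm follows.

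*Our main contribution is to answer this question for almost every initial point, and thereby to obtain necessary and sufficient conditions for stability.*

1. Every limiting occupation measure of the iterates satisfies an entropy inequality (Theorem 1). This gives general conditions for stability and for instability (Theorem 2).
2. The two conditions match when the flow of directions is hyperbolic (Theorem 3). Outside a critical case, and absent cycles through infinity, replacing "every solution" by "almost every solution" makes the Borkar-Meyn test exact.
3. For small harmonic learning rates, smooth updates, and a finite noise chain, no hypothesis on the dynamics is needed. Stability from almost every initial point is equivalent to boundedness of almost every solution of (2) (Theorem 5).

The starting point is the pathwise viewpoint of Liu et al. (2025). Fixing a noise path turns (1) into a sequence of maps acting on all initial points at once. We show that their averaging condition also controls the derivatives of these maps, up to the sphere at infinity. We can then bound the volume of the initial points that follow a given route, and count the routes using entropy.

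## 2. Main Results

Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean norm. "Almost surely" (a.s.) refers to the noise, and "almost every" (a.e.) refers to Lebesgue measure. Define
$$t(n)\doteq\sum_{i<n}\alpha(i),\qquad m(s)\doteq\max\{n:t(n)\le s\},\qquad \langle x\rangle\doteq\sqrt{1+\|x\|^2}.$$
We attach a copy $\mathbb S$ of the unit sphere at infinity and write $X\doteq\mathbb R^d\sqcup\mathbb S$. Set $\iota(x)\doteq x/\langle x\rangle$ on $\mathbb R^d$ and $\iota(\omega)\doteq\omega$ on $\mathbb S$. The metric $\operatorname{dist}(p,q)\doteq\|\iota(p)-\iota(q)\|$ makes $X$ a closed ball.

**Assumption 1.** The learning rates are positive, $\alpha(n)\to0$, and $\sum_n\alpha(n)=\infty$.

**Assumption 2.** The function $H$ is measurable. There are a measurable $L(y)\ge1$, a function $H_\infty(x,y)$ positively homogeneous in $x$, and a function $\kappa(c)\to0$ as $c\to\infty$, such that
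$$\|H(0,y)\|\le L(y),\qquad \|H(x,y)-H(x',y)\|\le L(y)\|x-x'\|,$$
$$\|H(c\omega,y)/c-H_\infty(\omega,y)\|\le\kappa(c)L(y)\qquad(\|\omega\|=1,\ c\ge1).$$

**Assumption 3.** The chain has a stationary distribution, with expectation $\mathbb E$, and $\bar L\doteq\mathbb E[L(y)]<\infty$. For $g=L$ and for each $g=H(x,\cdot)$,
$$\lim_{s\to\infty}\ \sup_{0\le\tau\le1}\Big\|\sum_{i=m(s)}^{m(s+\tau)-1}\alpha(i)\big(g(Y_{i+1})-\mathbb E[g(y)]\big)\Big\|=0\quad\text{a.s.}\tag{3}$$

**Remark.** Condition (3) is the vanishing asymptotic rate of change of Kushner and Yin (2003). For $\alpha(n)=B_1/(n+B_2)^\beta$, Liu et al. (2025, Section 4.1) derive it from the strong law of large numbers when $\beta=1$, and from the law of the iterated logarithm when $\beta\in(0.5,1]$. It permits the unbounded off-policy traces that motivate their paper. It also permits the absence of noise. Assumption 2 is a variant of their regularity assumptions in which one function $L$ controls all terms.

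**Assumption 4.** There is a closed set $\Sigma\subseteq X$ such that each $H(\cdot,y)$ is differentiable on $\mathbb R^d\setminus\Sigma$. Its derivative extends to a function $A(\cdot,y)$ on $X\setminus\Sigma$, and the family $\{A(\cdot,y)/L(y)\}_y$ is equicontinuous at each point of $X\setminus\Sigma$.

This assumption only records where $H$ is smooth. The choice $\Sigma=X$ is always allowed, and smaller sets give stronger conclusions.

**Assumption 5.** Almost surely, each step $x\mapsto x+\alpha(n)H(x,Y_{n+1})$ has nonzero Jacobian determinant at a.e. $x$.

For instability results we also require that *the steps are onto*, meaning that these maps are a.s. surjective.

**Remark.** Both requirements hold for any step in which $\alpha(n)H(\cdot,Y_{n+1})$ has Lipschitz constant below one. Condition (3) implies $\alpha(n)L(Y_{n+1})\to0$, so they restrict only finitely many steps on each path.

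We next introduce the objects in the criterion. The flow of (2) extends to a continuous flow $\varphi_t$ on $X$ (Appendix B.1). Its restriction to $\mathbb S$, the *sphere flow*, moves the directions of solutions of (ODE@∞). The function
$$\ell(x)\doteq x^\top h(x)/\langle x\rangle^2\quad(x\in\mathbb R^d),\qquad \ell(\omega)\doteq\omega^\top h_\infty(\omega)\quad(\omega\in\mathbb S)$$
is continuous on $X$. The *growth rate* of a probability measure $\mu$ on $X$ is $\lambda(\mu)\doteq\int\ell\,d\mu$.

Call a compact invariant set $\Lambda\subseteq X$ *regular* if each of its orbits lies in $\Sigma$ only for a null set of times. Put $A(p)\doteq\mathbb E[A(p,y)]$. For $p$ in a regular set, define $D_t(p)$ by
$$\dot D_t=A(\varphi_tp)D_t,\qquad D_0=I.$$
A *dominated splitting* over a regular set $\Lambda$ is a continuous, $D_t$-invariant decomposition $\mathbb R^d=E(p)\oplus F(p)$ of constant dimensions such that, for some integer $N\ge1$,
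$$\|D_N(p)v\|\le\tfrac12\|D_N(p)w\|\quad\text{for all }p\in\Lambda\text{ and unit }v\in E(p),\ w\in F(p).$$
We require $F\ne\{0\}$ and allow $E=\{0\}$. For an invariant probability measure $\mu$ on $\Lambda$, define
$$J_F(\mu)\doteq\int\log\big|\det\big(D_1(p)|_{F(p)}\big)\big|\,d\mu(p)-(\dim F)\,\lambda(\mu).$$
This is the rate at which volumes along $F$ expand relative to the size of the solution. Let $\operatorname{ent}(\mu)$ denote the Kolmogorov-Sinai entropy of $\varphi_1$.

**Definition.** An invariant probability measure $\mu$ on a compact invariant set $\Lambda$ is *visible on $\Lambda$* if
$$\operatorname{ent}(\mu)\ge J_F(\mu)\quad\text{for every dominated splitting over }\Lambda.$$
If $\Lambda$ is not regular, the condition is empty.

Splittings restrict to invariant subsets, so a measure visible on $\Lambda'\subseteq\Lambda$ is also visible on $\Lambda$.

Let $\mathcal L\subseteq X$ be the set of limit points of $\{x_n\}$, and define the occupation measures
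$$\mu_n\doteq\frac1{t(n)}\sum_{i<n}\alpha(i)\delta_{x_i}.$$

**Theorem 1.** *Let Assumptions 1–5 hold. Almost surely, for a.e. $x_0$, every weak limit point $\mu$ of $\{\mu_n\}$ is invariant and visible on $\mathcal L$. Moreover,*
$$\frac{\log\langle x_n\rangle}{t(n)}-\lambda(\mu_n)\to0,\tag{4}$$
*so every such $\mu$ satisfies $\lambda(\mu)\ge0$.*

Call a compact invariant set *decaying* if every measure visible on it has a negative growth rate. This includes sets that carry no visible measure. Appendix A recalls chain classes, attractors, basic sets, and Sinai-Ruelle-Bowen (SRB) measures.

**Theorem 2.** *Let Assumptions 1–5 hold. The following statements hold almost surely.*

1. *If every chain class of $\varphi$ that meets $\mathbb S$ is decaying, then $\sup_n\|x_n\|<\infty$ for a.e. $x_0$.*
2. *If every chain class of the sphere flow is decaying, then $\liminf_n\|x_n\|<\infty$ for a.e. $x_0$.*
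3. *Suppose the steps are onto. Let $\Lambda$ be an attractor of the sphere flow on which every visible measure has a positive growth rate. Then $\mathcal L\subseteq\Lambda$ and $\liminf_n\log\|x_n\|/t(n)>0$ for a set of $x_0$ of positive measure.*

**Remark.** The Borkar-Meyn condition implies the hypothesis of part 1. By homogeneity, it gives a $T$ with $\int_0^T\ell(\varphi_s\omega)\,ds\le-1$ on $\mathbb S$. Thus $\mathbb S$ is an attractor of the reversed flow and contains every chain class that meets it. Moreover, *all* invariant measures on $\mathbb S$ have negative growth rates. Part 1 asks this only of the visible ones.

The next assumption closes the gap between the stability and instability conditions.

**Assumption 6.** The sphere flow has finitely many chain classes. Each is a hyperbolic basic set, disjoint from $\Sigma$, near which $h_\infty$ is $C^2$.

Let $\mu^{(1)},\dots,\mu^{(q)}$ be the SRB measures of those classes that are attractors. Put
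$$\lambda_i\doteq\lambda(\mu^{(i)}),\qquad \lambda_*\doteq\max_i\lambda_i.$$
A *cycle through infinity* is a chain class of $\varphi$ that meets both $\mathbb R^d$ and $\mathbb S$.

**Theorem 3.** *Let Assumptions 1–6 hold, and let the steps be onto.*

1. *Almost surely, for a.e. $x_0$ with $\|x_n\|\to\infty$, there is an $i$ such that*
$$\mu_n\to\mu^{(i)},\qquad \frac{\log\|x_n\|}{t(n)}\to\lambda_i\ge0.$$
*Each $i$ with $\lambda_i>0$ occurs for a set of $x_0$ of positive measure.*

2. *If $\lambda_*\ne0$, the following are equivalent:*
   - *(a) $\lambda_*<0$;*
   - *(b) the solution of (ODE@∞) tends to zero from a.e. initial point;*
   - *(c) almost surely, $\liminf_n\|x_n\|<\infty$ for a.e. $x_0$.*

   *If there is also no cycle through infinity, these are equivalent to*
   - *(d) almost surely, $\sup_n\|x_n\|<\infty$ for a.e. $x_0$.*

**Remark.** Theorem 3 does not require hyperbolicity of the bounded dynamics of (2). For $d\le3$, the hyperbolicity condition and $\lambda_*\ne0$ hold on an open dense set of fields $h_\infty$ in $C^2(\mathbb S,\mathbb R^d)$, by the genericity of Morse-Smale flows (Peixoto, 1962). In higher dimensions, Assumption 6 allows chaotic attractors. Such an attractor can carry periodic orbits with growth rates of both signs, and only its SRB average matters.

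Theorem 1 also refines the usual conclusion that bounded iterates converge to some invariant set.

**Corollary 4.** *Let Assumptions 1–5 hold. Almost surely, for a.e. $x_0$, the following holds. If $\mathcal L$ lies in a hyperbolic basic set $\Lambda\subset\mathbb R^d\setminus\Sigma$ near which $h$ is $C^2$, then $\Lambda$ is an attractor, $\mathcal L=\Lambda$, and $\mu_n$ converges to its SRB measure.*

The last result replaces assumptions on the dynamics by a restriction on the learning rates. It does not require $h_\infty$ to exist.

**Theorem 5.** *Let $\{Y_n\}$ be finite and irreducible, and let each $D_xH(\cdot,y)$ be bounded and Lipschitz. Let $\alpha(n)=B_1/(n+B_2)$ with $B_1,B_2>0$ and*
$$B_1\operatorname{Lip}(h)<\tfrac14,\qquad \alpha(0)\sup_{x,y}\|D_xH(x,y)\|<1.$$
*Almost surely, there is a continuous $\Psi:\mathbb R^d\to\mathbb R^d$ such that*
$$\|x_n-\varphi_{t(n)}\Psi(x_0)\|\to0\quad\text{for every }x_0,$$
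*and a Borel set $Z$ is null if and only if $\Psi^{-1}(Z)$ is null. In particular, the iterates are bounded for a.e. $x_0$ if and only if a.e. solution of (2) is bounded on $[0,\infty)$.*

Theorems 1–3 and Corollary 4 are proved in Section 4. Theorem 5 is proved in Appendix B.2.

**Remark.** The exceptional set of $x_0$ may depend on the noise path. By Fubini's theorem, the stability and convergence conclusions hold with probability one if $x_0$ has a density and is independent of the noise. They also hold from a deterministic $x_0$ if some $x_n$ has a conditional density given the later noise, by restarting at time $n$.

## 3. Related Work

**Sufficient conditions for stability.** The Borkar-Meyn theorem has been extended to Markovian noise by Ramaswamy and Bhatnagar (2018), Borkar et al. (2021), and Liu et al. (2025). Mahadevan et al. (2026) treat two timescales. These results require a globally stable limiting system. Ours apply when that system has diverging solutions, and they include converses. The price is an exceptional null set of initial points and some smoothness.

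**Avoidance of traps.** Pemantle (1990), Brandière and Duflo (1996), Benaïm and Hirsch (1995), and Benaïm (1999) exclude convergence to unstable equilibria, periodic orbits, or normally hyperbolic sets. They use noise that excites the unstable directions. Lee et al. (2016) and Panageas et al. (2019) instead use random initialization to avoid saddles in deterministic optimization. We also use random initialization. We allow noise satisfying only (3), chaotic traps, and traps at infinity.

**Occupation measures and shadowing.** Benaïm and Schreiber (2000) show that limiting occupation measures are invariant. Theorem 1 restricts which invariant measures occur. Benaïm et al. (2004) relate the growth of urn processes to attractors of a flow of proportions, an idea close to Theorem 2. The existence of a shadowing solution under rapidly vanishing errors is due to Benaïm and Hirsch (1996). Theorem 5 adds the preservation of null sets, which produces its stability criterion.

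**Smooth ergodic theory.** Comparing tube volumes with entropy goes back to Bowen and Ruelle (1975) and Young (1990). The closest precedents for Theorem 1 are the entropy inequalities for a single diffeomorphism in Catsigeras et al. (2015) and Crovisier et al. (2020). Kifer (1988) studies SRB measures as small-noise limits, and Castro et al. (2019) study convergent sequences of uniformly hyperbolic maps. We adapt the volume method to the Lipschitz maps generated by (1). The noncompact radial coordinate needs separate treatment, and the converse needs estimates that are uniform in the starting radius. Stability from almost every initial point was studied for ODEs by Rantzer (2001).

## 4. Proofs of Theorems 1–3

Section 4.1 compares the algorithm and its linearization with the flow. Section 4.2 bounds the volume of one tube, and Section 4.3 counts tubes. Sections 4.4–4.6 complete the proofs.

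Fix a noise path on which Assumption 5 holds and (3) holds for $L$ and for all $H(x,\cdot)$ with $x\in\mathbb Q^d$. Constants may depend on this path.

### 4.1 Convergence of the Block Maps

Write
$$\rho(x)\doteq\log\langle x\rangle,\qquad \ell_\tau(p)\doteq\int_0^\tau\ell(\varphi_sp)\,ds.$$

**Lemma 6.** *Start (1) at time $m(s)$ from $x$. As $s\to\infty$, uniformly in $x\in\mathbb R^d$ and $\tau\in[0,1]$,*
$$\operatorname{dist}(x_{m(s+\tau)},\varphi_\tau x)\to0,\qquad \rho(x_{m(s+\tau)})-\rho(x)-\ell_\tau(x)\to0.$$

For integers $k$, let $G_k$ be the map $x_{m(k)}\mapsto x_{m(k+1)}$. Since $\alpha(n)L(Y_{n+1})\to0$, it is a bi-Lipschitz homeomorphism for all large $k$.

**Lemma 7.** *Let $\Lambda$ be regular and $\eta>0$. There are $\delta>0$ and $k_0$ with the following property. If $k\ge k_0$, $p\in\Lambda$, $z\in\mathbb R^d$, and $\operatorname{dist}(z,p)\le\delta$, then*
$$\|G_k(x)-G_k(x')-D_1(p)(x-x')\|\le\eta\|x-x'\|$$
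*for all $x,x'$ within Euclidean distance $2\delta\langle z\rangle$ of $z$.*

Both lemmas are proved in Appendix B.1. By Lemma 6 and Theorem A.1, the set $\mathcal L$ is internally chain transitive for every $x_0$, whether or not the iterates are bounded.

Given a starting index $k$, we use the notation
$$x^0\doteq x,\qquad x^{j+1}\doteq G_{k+j}(x^j),\qquad e_n(x)\doteq\frac1n\sum_{j<n}\delta_{x^j}.$$
We measure sets by $\operatorname{vol}(B)\doteq\int_B\langle x\rangle^{-d}\,dx$. The shells $\{s\le\rho<s+1\}$, $s\ge0$, have uniformly bounded volume.

### 4.2 The Volume of a Tube

Fix a dominated splitting over $\Lambda$, and put $r\doteq\dim F$. Extend the continuous function
$$\psi(p)\doteq\log\big|\det\big(D_1(p)|_{F(p)}\big)\big|-r\,\ell_1(p)$$
from $\Lambda$ to a continuous function on $X$.

**Lemma 8.** *For every $\epsilon>0$, there are $\delta\in(0,\frac14)$, $k_0$, and $C$ with the following property. If $k\ge k_0$ and $z^0,\dots,z^n$ lie within distance $\delta$ of $\Lambda$, then the tube*
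$$T\doteq\{x:\|x^j-z^j\|\le\delta\langle z^j\rangle\text{ for }0\le j\le n\}$$
*satisfies*
$$\operatorname{vol}(T)\le C\exp\Big(\epsilon n-\sum_{j<n}\psi(z^j)\Big).$$

**Proof.** *Perturbed products.* We claim that for every $a>0$ there is an $\eta>0$ with the following property. If $p_j\in\Lambda$ and matrices $M_j$ satisfy
$$\operatorname{dist}(\varphi_1p_j,p_{j+1})\le\eta,\qquad \|M_j-D_1(p_j)\|\le\eta,\tag{5}$$
then each $M_j$ is invertible, and $F_j\doteq M_{j-1}\cdots M_0F(p_0)$ is within angle $a$ of $F(p_j)$ for every $j$.

To see this, consider the cones
$$\mathcal C_b(p)\doteq\{v+w:v\in E(p),\ w\in F(p),\ \|v\|\le b\|w\|\}.$$
Domination gives $D_N(p)\mathcal C_b(p)\subseteq\mathcal C_{b/2}(\varphi_Np)$. For $j\le N$, we also have $D_j(p)\mathcal C_b(p)\subseteq\mathcal C_{Kb}(\varphi_jp)$, with $K$ independent of $b$ and $p$. Choose $b$ so that $\mathcal C_{2Kb}(p)$ is within angle $a$ of $F(p)$ for all $p$. By compactness, for small $\eta$, every product of $N$ consecutive $M_j$ maps the corresponding $b$-cone into the next $b$-cone. Shorter products map it into a $2Kb$-cone. Induction over blocks of length $N$ proves the claim.

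Choose $a\le1$ and then $\eta$ small enough that (5) also implies
$$\log|\det(M_j|_{F_j})|\ge\log\big|\det\big(D_1(p_j)|_{F(p_j)}\big)\big|-\epsilon/3.\tag{6}$$
Pick $p_j\in\Lambda$ within distance $\delta$ of $z^j$. Take $\delta$ small and $k_0$ large, so that Lemma 7 applies with this $\eta$. By Lemma 6 and uniform continuity, we may also arrange the first condition in (5) and
$$|\psi(p_j)-\psi(z^j)|\le\frac\epsilon3,\qquad |\rho(z^{j+1})-\rho(z^j)-\ell_1(p_j)|\le\frac{\epsilon}{3d}.\tag{7}$$

*Slicing the tube.* Intersect $T$ with an affine plane parallel to $F(p_0)$. Let $\Pi$ be the orthogonal projection onto $F(p_n)$.

For distinct $x,x'$ in this slice, Lemma 7 gives
$$x^{j+1}-x'^{\,j+1}=M_j(x^j-x'^{\,j}),$$
where $M_j$ is $D_1(p_j)$ plus a correction of rank at most one and norm at most $\eta$. By the claim, $x^n-x'^{\,n}$ is nonzero and within angle $a$ of $F(p_n)$. Hence $x\mapsto\Pi x^n$ is injective on the slice. Its image lies in an $r$-dimensional ball of radius $\langle z^n\rangle$.

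The maps $G_{k+j}$ are bi-Lipschitz, so the chain rule applies at a.e. point, and therefore at a.e. point of a.e. slice. At such a point, Lemma 7 shows that $M_j=DG_{k+j}(x^j)$ satisfies (5). By (6), the Jacobian of $x\mapsto\Pi x^n$ along the slice is at least
$$Q\doteq2^{-d}e^{-\epsilon n/3}\prod_{j<n}\big|\det\big(D_1(p_j)|_{F(p_j)}\big)\big|.$$
The area formula bounds the $r$-dimensional measure of the slice by $C\langle z^n\rangle^r/Q$.

The planes that meet $T$ have transverse measure at most $C\langle z^0\rangle^{d-r}$, and $\langle x\rangle\ge\frac34\langle z^0\rangle$ on $T$. Fubini's theorem gives
$$\operatorname{vol}(T)\le C\,e^{r(\rho(z^n)-\rho(z^0))}/Q.$$
Substituting (7) completes the proof. ∎

### 4.3 Counting Tubes

For a $\varphi_1$-invariant probability measure $\nu$, define the flow-invariant measure
$$\bar\nu\doteq\int_0^1(\varphi_s)_*\nu\,ds.$$
It satisfies $\lambda(\bar\nu)=\int\ell_1\,d\nu$.

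**Lemma 9.** *Let $\nu$ be a $\varphi_1$-invariant probability measure on a compact invariant set $\Lambda$, and suppose $\bar\nu$ is not visible on $\Lambda$. There are an open set $U\supseteq\Lambda$, a weakly open set $V\ni\nu$, and constants $k_0,C,\epsilon>0$ such that*
$$\operatorname{vol}\{x:\ s\le\rho(x)<s+1,\ \ x^0,\dots,x^n\in U,\ \ e_n(x)\in V\}\le Ce^{-\epsilon n}\tag{8}$$
*for all $k\ge k_0$, $n\ge1$, and $s\ge0$.*

**Proof.** Choose a splitting with $\operatorname{ent}(\bar\nu)<J_F(\bar\nu)$. Each $(\varphi_s)_*\nu$ is isomorphic to $\nu$, and the entropy of a partition is concave in the measure. Hence $\operatorname{ent}(\nu)\le\operatorname{ent}(\bar\nu)$.

On $\Lambda$, the function $\psi$ is the time-one value of the additive cocycle $c_t\doteq\log|\det(D_t|_F)|-r\ell_t$. Thus $\psi\circ\varphi_s-\psi=c_s\circ\varphi_1-c_s$, which gives $J_F(\bar\nu)=\int\psi\,d\nu$. Put
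$$\mathsf h\doteq\operatorname{ent}(\nu),\qquad 7\epsilon\doteq\int\psi\,d\nu-\mathsf h>0.$$
Take $\delta$ from Lemma 8, and let $U$ be the open $\delta$-neighborhood of $\Lambda$.

Choose $\delta'>0$ with $e^{2\delta'}-1\le\delta/2$, and an integer $N_1$ with $3^{1/N_1}\le e^\epsilon$. Choose a finite Borel partition $\mathcal P$ of $X$ whose cells have $\nu$-null boundaries and diameter at most $\delta/2$. Make it fine enough that $\ell_1$ oscillates by at most $\delta'/(3N_1)$ on each cell. The *itinerary* of $x$ is the list of cells containing $x^0,\dots,x^n$.

*Step 1: counting itineraries.* For $w\in\mathcal P^{N_2}$, let
$$O_w\doteq\bigcap_{i<N_2}\varphi_{-i}(\operatorname{int}w_i).$$
These open sets are disjoint and have total $\nu$-measure one. Choose $N_2$ so that the probability vector $(\nu(O_w))_w$ has Shannon entropy at most $N_2(\mathsf h+\epsilon)$.

For a small $\epsilon'>0$, choose continuous $f_w:X\to[0,1]$, compactly supported in $O_w$, with $\int f_w\,d\nu>\nu(O_w)-\epsilon'$. Let $V$ consist of the probability measures $\nu'$ with
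$$\int f_w\,d\nu'>\nu(O_w)-\epsilon'\ \text{ for all }w,\qquad \int\psi\,d\nu'>\int\psi\,d\nu-\epsilon.$$
For large $k_0$, Lemma 6 shows that if $x^j\in\operatorname{supp}f_w$, then the $N_2$ cells visited from time $j$ form the word $w$.

Let $u\doteq\lfloor n/N_2\rfloor-1$, and consider the words of length $N_2$ starting at positions $0\le j<uN_2$. If $e_n(x)\in V$ and $n$ is large, each $w$ has frequency at least $\nu(O_w)-2\epsilon'$. Both vectors sum to one, so they are close. For small enough $\epsilon'$, the frequency vector therefore has entropy at most $N_2(\mathsf h+2\epsilon)$.

Group the positions by their residues modulo $N_2$. By concavity, some residue gives $u$ consecutive disjoint words whose frequency vector satisfies the same entropy bound. There are at most $(u+1)^{|\mathcal P|^{N_2}}$ frequency vectors. A vector of entropy $\mathsf H$ is realized by at most $e^{u\mathsf H}$ sequences, since each has probability $e^{-u\mathsf H}$ under independent sampling from that vector. At most $2N_2$ symbols of the itinerary remain unspecified. The number of itineraries is thus at most
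$$N_2\,(u+1)^{|\mathcal P|^{N_2}}\,|\mathcal P|^{2N_2}\,e^{n(\mathsf h+2\epsilon)}\le Ce^{n(\mathsf h+3\epsilon)}.$$

*Step 2: recording the radius.* Near infinity, an itinerary does not determine the radius. Increase $k_0$ so that
$$|\rho(x^{j+1})-\rho(x^j)-\ell_1(x^j)|\le\delta'/(3N_1).$$
For two points with the same itinerary, the difference of their $\rho$-values then changes by at most $\delta'/N_1$ per step.

Record $\lfloor\rho(x^j)/\delta'\rfloor$ at the multiples $j$ of $N_1$. In a given shell, the first record has at most $1/\delta'+2$ values. Given the itinerary and one record, the next recorded $\rho$-value lies in a set of diameter at most $2\delta'$. The next record therefore has at most three values. Itineraries and records together divide the set in (8) into at most $Ce^{n(\mathsf h+4\epsilon)}$ classes.

*Step 3: summing volumes.* If $x$ and $z$ are in the same class, then $|\rho(x^j)-\rho(z^j)|\le2\delta'$ for all $j\le n$. Consequently,
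$$\frac{\|x^j-z^j\|}{\langle z^j\rangle}\le\operatorname{dist}(x^j,z^j)+\Big|\frac{\langle x^j\rangle}{\langle z^j\rangle}-1\Big|\le\delta.$$
Each class thus lies in the tube around any one of its members. By Lemma 8 and the definition of $V$, it has volume at most $C\exp(2\epsilon n-n\int\psi\,d\nu)$. Multiplying by the number of classes proves (8) for large $n$. Enlarging $C$ covers the remaining $n$, because shells have uniformly bounded volume. ∎

### 4.4 Proof of Theorem 1

Fix countable bases for $X$ and for the space of probability measures on $X$. Consider the triples $(U,V,k)$ for which (8) holds with some constants, where $U$ is a finite union of basic open sets and $V$ is a basic open set. There are countably many such triples. For each, define
$$Z(U,V,k)\doteq\{x:\ x^j\in U\text{ for all }j,\ \ e_n(x)\in V\text{ for infinitely many }n\}.$$
The Borel-Cantelli lemma, applied in each shell, shows that this set is null. By Assumption 5 and the area formula, its preimage under $x_0\mapsto x_{m(k)}$ is null. Fix $x_0$ outside all these preimages.

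Suppose $\mu_{n_j}\to\mu$. Along a further subsequence, the empirical measures of $\{x_{m(k)}:k<\lfloor t(n_j)\rfloor\}$ converge to some $\nu$ supported on $\mathcal L$. For every continuous $f$ on $X$, Lemma 6 gives
$$f(x_{m(k+1)})=f(\varphi_1x_{m(k)})+o(1),\qquad \int_k^{k+1}f(x_{m(s)})\,ds=\int_0^1f(\varphi_sx_{m(k)})\,ds+o(1).$$
Hence $\nu$ is $\varphi_1$-invariant and $\mu=\bar\nu$.

Suppose $\mu$ is not visible on $\mathcal L$. Lemma 9 then supplies neighborhoods $U\supseteq\mathcal L$ and $V\ni\nu$, which we can shrink to members of the countable families. For large $k$, we have $x_{m(k)}\in Z(U,V,k)$, a contradiction.

Finally, summing the second estimate of Lemma 6 gives
$$\rho(x_n)=\int_0^{t(n)}\ell(x_{m(s)})\,ds+o(t(n)),$$
which is (4). ∎

### 4.5 Proof of Theorem 2

If the iterates are unbounded, $\mathcal L$ lies in a chain class that meets $\mathbb S$. If $\|x_n\|\to\infty$, it lies in a chain class of the sphere flow. For a.e. $x_0$, Theorem 1 supplies a measure visible on that class with a nonnegative growth rate. This proves parts 1 and 2.

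For part 3, the difficulty is that some orbits near $\Lambda$ may decay and return to a bounded region. We bound their volume.

*Slow growth is rare.* Let $\mathcal K$ be the compact set of $\varphi_1$-invariant probability measures $\nu$ on $\Lambda$ with $\int\ell_1\,d\nu\le0$. Lemma 9 applies to each of them. Cover $\mathcal K$ by finitely many of the resulting sets $V_i$.

There are $c>0$, an open neighborhood $U$ of $\Lambda$ in $X$, and $k_0,n_0$ such that, for $k\ge k_0$ and $n\ge n_0$,
$$x^0,\dots,x^n\in U,\qquad \rho(x^n)-\rho(x)\le cn\tag{9}$$
imply $e_n(x)\in\bigcup_iV_i$. Otherwise, take counterexamples with $c\to0$, $U$ shrinking to $\Lambda$, and $k,n\to\infty$. By Lemma 6, a limit of their empirical measures belongs to $\mathcal K\setminus\bigcup_iV_i$, which is empty.

After shrinking $U$ and increasing $k_0$, Lemma 9 bounds the volume of the points in any shell that satisfy (9) by $Ce^{-\epsilon n}$. We also arrange that $\overline U\cap\mathbb S$ lies in the basin of $\Lambda$.

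*The direction is trapped while the radius is large.* Since $\Lambda$ is an attractor on $\mathbb S$, it has a closed $\delta$-neighborhood $U'$ in $X$ with two properties. The forward orbit of $U'\cap\mathbb S$ stays in a compact subset of $U$. Also, $\varphi_N(U'\cap\mathbb S)$ is within $\delta/2$ of $\Lambda$ for some integer $N\ge1$.

By continuity and Lemma 6, there is an $R$ such that, after increasing $k_0$, the conditions $x\in U'$ and $\rho(x)\ge R$ imply $x^0,\dots,x^N\in U$ and $x^N\in U'$. By induction, an orbit starting in $U'$ stays in $U$ as long as $\rho\ge R$.

*A set of positive volume escapes.* Increase $k_0$ so that one block changes $\rho$ by at most $B\doteq1+\max|\ell|$, and fix $k\ge k_0$. The set $U'$ contains the far part of an open cone. Its intersection with every sufficiently distant shell therefore has volume at least some $v_0>0$. Choose $n_1\ge\max(n_0,1)$ with $\sum_{n\ge n_1}Ce^{-\epsilon n}<v_0$. Then choose such a shell with $s\ge R+Bn_1$.

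Take $x$ in this shell and in $U'$. Suppose $n$ is the first index at least $n_1$ with $\rho(x^n)-\rho(x)\le cn$. Then $\rho(x^j)\ge R$ for all $j\le n$, so (9) holds. Such points have total volume less than $v_0$.

The remaining points form a set of positive measure. They stay in $U$ and satisfy $\rho(x^n)>cn$ for all $n\ge n_1$. Their limit sets lie in $\mathbb S$ and meet the basin of $\Lambda$, so they lie in $\Lambda$ by Theorem A.1. Lemma 6 extends the growth bound to the iterates inside each block.

Finally, $x_0\mapsto x_{m(k)}$ is Lipschitz and onto. It maps null sets to null sets, so the preimage of a set of positive measure has positive measure. ∎

### 4.6 Proofs of Theorem 3 and Corollary 4

**Lemma 10.** *Let $\Lambda$ be a basic set as in Assumption 6 or Corollary 4. If $\mu$ is visible on $\Lambda$, then $\Lambda$ is an attractor of the corresponding flow and $\mu$ is its SRB measure.*

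**Proof.** By Theorem A.2, it suffices to prove $\operatorname{ent}(\mu)\ge J^u(\mu)$. This is immediate if $E^u=\{0\}$. Otherwise, we find a dominated splitting with $J_F=J^u$.

If $\Lambda\subset\mathbb R^d$, take $F=E^u$ and $E=E^s\oplus E^0$. Here $\lambda(\mu)=0$, because $\ell$ is the derivative along the flow of $\rho$, which is bounded on $\Lambda$.

Now let $\Lambda\subseteq\mathbb S$, and write $\sigma_t$ for the sphere flow. The solution of (ODE@∞) from $c\omega$ is $c\,e^{\ell_t(\omega)}\sigma_t\omega$. Differentiating shows that, for $v\perp\omega$ and $b\in\mathbb R$,
$$e^{-\ell_t(\omega)}D_t(\omega)(v+b\omega)=D\sigma_t(\omega)v+\Big(b+\int_0^tD\ell(\sigma_s\omega)D\sigma_s(\omega)v\,ds\Big)\sigma_t\omega.\tag{10}$$
Define
$$E(\omega)\doteq\mathbb R\omega\oplus E^s(\omega)\oplus E^0(\omega),\qquad F(\omega)\doteq\{v+b_\omega(v)\,\omega:v\in E^u(\omega)\},$$
where
$$b_\omega(v)\doteq\int_{-\infty}^0D\ell(\sigma_s\omega)D\sigma_s(\omega)v\,ds.$$
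The integral converges uniformly for unit $v\in E^u$, so $F$ is continuous. By (10), both bundles are invariant. The map in (10) grows at most linearly in $t$ on $E$ and expands $F$ exponentially. The splitting is therefore dominated.

The continuous isomorphism $v\mapsto v+b_\omega(v)\omega$ conjugates $D\sigma_1|_{E^u}$ to $e^{-\ell_1}D_1|_F$. Their log determinants differ by a continuous coboundary, whose $\mu$-integral is zero. Hence $J_F(\mu)=J^u(\mu)$. ∎

**Proof of Theorem 3.** If $\|x_n\|\to\infty$, then $\mathcal L$ lies in one basic set on $\mathbb S$. For a.e. such $x_0$, Theorem 1 and Lemma 10 show that this set is an attractor and that its SRB measure is the only limit point of $\{\mu_n\}$. Equation (4) gives the growth rate. Theorem 2(3) applies to each attractor with $\lambda_i>0$. This proves part 1 and the equivalence of (a) and (c).

Every orbit of the sphere flow converges to a basic set, and this flow preserves null sets. By Theorem A.2, $\ell_t(\omega)/t$ converges to some $\lambda_i$ for a.e. $\omega$, and each $i$ occurs on a set of positive measure. Since $\lambda_*\ne0$, (a) and (b) are equivalent.

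Without a cycle through infinity, $\mathcal L$ lies either in $\mathbb R^d$ or in $\mathbb S$. The iterates are then either bounded or tend to infinity. Thus (c) and (d) are equivalent. ∎

**Proof of Corollary 4.** Theorem 1 and Lemma 10 show that $\Lambda$ is an attractor and that $\mu_n$ converges to its SRB measure. This measure has support $\Lambda$ and is supported on $\mathcal L$, so $\mathcal L=\Lambda$. ∎

## 5. Applications in Reinforcement Learning

Consider a finite MDP with rewards $r(s,a)$, discount factor $\gamma\in(0,1)$, and features $\phi(s,a)\in\mathbb R^d$. A fixed behavior policy generates an irreducible chain. Linear Q-learning is the recursion
$$\theta_{n+1}=\theta_n+\alpha(n)\Big(r(s_n,a_n)+\gamma\max_a\phi(s_{n+1},a)^\top\theta_n-\phi(s_n,a_n)^\top\theta_n\Big)\phi(s_n,a_n).\tag{11}$$
The convergence conditions of Melo et al. (2008), Chen et al. (2019), and Lee and Lim (2026) make the mean dynamics globally stable. We do not assume this.

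Take $\alpha(n)=B_1/(n+B_2)^\beta$ with $\beta\in(0.5,1]$ and $2\alpha(0)\max\|\phi\|^2<1$. Then Assumptions 1 and 5 hold, and the steps are onto. With $Y_{n+1}=(s_n,a_n,s_{n+1})$, the update is a positively homogeneous Lipschitz function plus $r(s,a)\phi(s,a)$. This gives Assumption 2. Assumption 3 follows from the law of the iterated logarithm for finite irreducible chains.

Let $\Sigma$ be the closure in $X$ of the hyperplanes on which two actions with distinct features tie. The derivative of the update is locally constant outside $\Sigma$, which gives Assumption 4.

### 5.1 The Directions of Divergence

For $v\in\mathbb S\setminus\Sigma$, let $\pi_v$ be a greedy policy for $v$. Then
$$A(v)=\mathbb E\big[\phi(s,a)\big(\gamma\phi(s',\pi_v(s'))-\phi(s,a)\big)^\top\big].$$
Call $v$ a *greedy eigenvector* if $A(v)v=\lambda v$ for some $\lambda$. Call it *leading* if no eigenvalue of $A(v)$ has real part greater than $\lambda$. Any greedy eigenvector with $\lambda\ge0$ defeats the Borkar-Meyn test. The next theorem shows that the algorithm can diverge only along leading ones.

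**Theorem 11.** *Almost surely, the following statements hold for (11).*

1. *For a.e. $\theta_0$, if $\|\theta_n\|\to\infty$ and $\theta_n/\|\theta_n\|\to v\notin\Sigma$, then $v$ is a leading greedy eigenvector with a nonnegative eigenvalue.*
2. *Suppose the chain classes of the sphere flow are finitely many greedy eigenvectors. Suppose that for each of them, $\lambda$ is nonzero and simple, and no other eigenvalue of $A(v)$ has real part $\lambda$. Then $\|\theta_n\|\to\infty$ on a set of positive measure if and only if some leading greedy eigenvector has a positive eigenvalue.*

**Proof.** In part 1, the set $\mathcal L=\{v\}$ is invariant. Thus $A(v)v=h_\infty(v)=\lambda v$, and Theorem 1 gives $\lambda=\lambda(\delta_v)\ge0$. Let $a$ be the largest real part of an eigenvalue of $A(v)$. Let $F$ be the spectral subspace for real part $a$, and $E$ the complementary spectral subspace. This splitting is dominated. Theorem 1 gives
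$$0=\operatorname{ent}(\delta_v)\ge(\dim F)(a-\lambda),$$
so $a=\lambda$.

In part 2, the linearized sphere flow at $v$ has eigenvalues $\lambda'-\lambda$, where $\lambda'$ ranges over the other eigenvalues of $A(v)$. Hence Assumption 6 holds, and the attractors are exactly the leading greedy eigenvectors. Apply Theorem 3. ∎

### 5.2 Convergence with an Unstable ODE@∞

**Theorem 12.** *For every $\gamma\in(0,1)$, there is an instance with eleven states, two actions, and two features for which both (2) and (ODE@∞) have exponentially diverging solutions, but almost surely $\theta_n\to(-1,0)$ for a.e. $\theta_0$.*

**Proof.** Write $\theta=(x,y)$ and define
$$f(x,y)\doteq\big(3|x|-|x+y|-|x-y|-1,\ \ |x+y|-|x-y|\big).$$

*An MDP with $h=f/4$.* Let $w_0\doteq0$, and let $w_1,\dots,w_6$ be $\pm(1,0),\pm(1,1),\pm(1,-1)$. Put $b\doteq(-1,0)$ and $W\doteq I+\frac27\sum_jw_jw_j^\top$. With $s^+\doteq\max(s,0)$, we have $|s|=s^++(-s)^+$ and $s=s^+-(-s)^+$. There are therefore $u_0,\dots,u_6\in\mathbb R^2$ with
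$$f(\theta)=b-W\theta+\frac\gamma7\sum_ju_j\,(w_j^\top\theta)^+.$$
The vector $u_0$ is free, so choose it to make $\sum_ju_j=0$. Fix $M>\max(1,\max_j\|u_j\|)$. The MDP has two groups of states.

- There are four states $(i,\pm)$, with $i\in\{1,2\}$. Both actions have feature $\pm\mathbf e_i$, where $\mathbf e_i$ is a coordinate vector, and reward $\pm b_i$. They are chosen uniformly. Both lead to state $j$ with probability $(1\pm(u_j)_i/M)/7$.
- There are seven states $j\in\{0,\dots,6\}$. One action has feature $Mw_j$ and is chosen with probability $M^{-2}$. The other has feature zero. Both have reward zero and lead to a uniformly chosen state of the first group.

The stationary probabilities are $1/8$ in the first group and $1/14$ in the second. The first group contributes
$$\frac14\Big(b-\theta+\frac\gamma7\sum_ju_j(w_j^\top\theta)^+\Big)$$
to the mean field. The maximal action values of the first group average to zero, so the second group contributes $-\frac1{14}\sum_jw_jw_j^\top\theta$. The sum is $f/4$.

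*The flow.* The field is symmetric under $y\mapsto-y$, and
$$f=\begin{cases}(x-1,\ 2y),&|y|\le x,\\(3|x|-2y-1,\ 2x),&y\ge|x|,\\(-x-1,\ -2y),&|y|\le-x.\end{cases}$$
Both ODEs therefore have exponentially diverging solutions on the positive $x$-axis.

For $y>0$, the quantity $xf_2-yf_1$ equals $|x|y+y$ in the first and third regions. It equals $2x^2-3|x|y+2y^2+y$ in the second. In each case, the quadratic part and the added term $y$ are positive. Thus the angular velocity is at least that of the sphere flow, which is positive at every angle in $(0,\pi)$. The angle tends to $\pi$, so the solution eventually stays in the third region and converges to $(-1,0)$. On the $x$-axis, $4\dot x=|x|-1$.

It follows that the sink $(-1,0)$ attracts every finite point outside the ray $\mathcal R\doteq\{(x,0):x\ge1\}$. For the flow restricted to $\mathcal R\cup\mathbb S$, the direction $-\mathbf e_1$ is an attractor with basin $\mathbb S\setminus\{\mathbf e_1\}$. For the flow restricted to $\overline{\mathcal R}$, the direction $\mathbf e_1$ is an attractor whose basin omits only the finite point $(1,0)$. Three applications of Theorem A.1 show that $\mathcal L$ is one of these four points.

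*Selecting the limit.* Use the splitting $F=\mathbb R^2$. At the finite point $(1,0)$, we have $J_F=\frac34$. At the direction $\mathbf e_1$, we have $J_F=\frac34-\frac24=\frac14$. Point masses have zero entropy, so neither is visible. The direction $-\mathbf e_1$ has growth rate $-\frac14$. Theorem 1 excludes all three, leaving $(-1,0)$. ∎

## 6. Conclusion

From almost every initial point, stochastic approximation follows only those invariant measures whose entropy matches or exceeds their dominated volume expansion. This holds under the averaging condition used by Liu et al. (2025), without assuming stability. It gives an exact stability criterion when the sphere flow is hyperbolic, there is no cycle through infinity, and the top growth rate is nonzero. For small harmonic learning rates and finite noise chains, Theorem 5 gives an exact criterion without these three conditions.

For general learning rates and nonhyperbolic dynamics, the two sides of Theorem 2 need not meet, and we do not claim a complete characterization there. Another question is whether sufficiently exciting discrete noise gives the same conclusions from every deterministic initial point.

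## Appendix A. Mathematical Background

Consider a continuous flow on a compact metric space. A nonempty compact invariant set is *internally chain transitive* if, for all $\epsilon,T>0$, any two of its points can be joined by finitely many orbit segments in the set, each of duration at least $T$, with jumps smaller than $\epsilon$. The maximal such sets are the *chain classes*. Every internally chain transitive set lies in one of them.

An *attractor* is a nonempty compact invariant set that uniformly attracts a neighborhood of itself. Its *basin* is the set of points whose orbits converge to it.

**Theorem A.1** (Benaïm and Hirsch, 1996; Benaïm, 1999, Section 5). *Suppose a continuous curve $p(\cdot)$ satisfies*
$$\lim_{s\to\infty}\sup_{0\le\tau\le T}\operatorname{dist}(p(s+\tau),\varphi_\tau p(s))=0\quad\text{for every }T>0.$$
*Then its limit set is internally chain transitive. An internally chain transitive set that meets the basin of an attractor is contained in that attractor.*

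By compactness, it suffices to check $T=1$. We apply the theorem to the linear interpolation of $\iota(x_n)$ at the times $t(n)$. Its increments tend to zero, so its limit set is $\mathcal L$.

A compact invariant set of a smooth flow is *hyperbolic* if its tangent spaces split continuously and invariantly as $E^s\oplus E^0\oplus E^u$. Here $E^0$ is spanned by the vector field, and $E^s$ and $E^u$ contract uniformly exponentially in forward and backward time, respectively. A *hyperbolic basic set* is either a hyperbolic equilibrium, or a hyperbolic set without equilibria that has a dense orbit, has dense periodic orbits, and is the maximal invariant set in some neighborhood. Put
$$J^u(\mu)\doteq\int\log|\det(D\varphi_1|_{E^u})|\,d\mu.$$

**Theorem A.2** (Bowen and Ruelle, 1975, Sections 3–5). *Let $\Lambda$ be a hyperbolic basic set of a flow that is $C^2$ near $\Lambda$. Every invariant probability measure on $\Lambda$ satisfies $\operatorname{ent}(\mu)\le J^u(\mu)$. Equality is attained if and only if $\Lambda$ is an attractor.*

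*In that case, exactly one measure attains equality. It is called the SRB measure and has support $\Lambda$. For a.e. point near $\Lambda$, time averages of continuous functions converge to their integrals against this measure. If $\Lambda$ is not an attractor, the points whose forward orbits stay in a sufficiently small neighborhood of it form a null set.*

For equilibria, this statement is elementary apart from the last sentence, which follows from the stable manifold theorem.

We also use the area formula: for a Lipschitz map $G:\mathbb R^r\to\mathbb R^r$ and a measurable set $B$,
$$\int_B|\det DG|\,dx=\int\#\big(B\cap G^{-1}(z)\big)\,dz.$$

## Appendix B. Technical Proofs

### B.1 Proofs of Lemmas 6 and 7

**The extended flow.** Define
$$\tilde H(u,\zeta,y)\doteq\zeta H(u/\zeta,y)\quad(0<\zeta\le1),\qquad \tilde H(u,0,y)\doteq H_\infty(u,y).$$
This function is $L(y)$-Lipschitz in $u$ and has norm at most $L(y)(1+\|u\|)$.

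The family $\{\tilde H(\cdot,\cdot,y)/L(y)\}_y$ is equicontinuous at each point. For $\zeta>0$, this follows from the first two bounds in Assumption 2. At $\zeta=0$, use
$$\frac{\|\tilde H(u,\zeta,y)-H_\infty(u,y)\|}{L(y)}\le\begin{cases}\zeta+2\|u\|,&\|u\|\le\sqrt\zeta,\\ \|u\|\,\kappa(\|u\|/\zeta),&\|u\|>\sqrt\zeta.\end{cases}$$

For $p\in X$, put $\zeta_p\doteq\sqrt{1-\|\iota(p)\|^2}$. Let $\xi_p$ solve $\dot\xi=\mathbb E[\tilde H(\xi,\zeta_p,y)]$ from $\iota(p)$. The vector $(\xi_p(t),\zeta_p)$ never vanishes. When $\zeta_p=0$, this follows from uniqueness of solutions and $h_\infty(0)=0$. Rescaling gives
$$\iota(\varphi_tp)=\frac{\xi_p(t)}{\|(\xi_p(t),\zeta_p)\|},\qquad \ell_t(p)=\log\|(\xi_p(t),\zeta_p)\|.\tag{12}$$
Continuous dependence on initial values and parameters proves that $\varphi$ is continuous. The identity $\ell(p)=\iota(p)^\top\mathbb E[\tilde H(\iota(p),\zeta_p,y)]$ proves that $\ell$ is continuous.

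The function $A$ is continuous on $X\setminus\Sigma$ and bounded by $\bar L$. It equals $Dh$ at finite points. It equals $Dh_\infty$ on $\mathbb S\setminus\Sigma$, because the derivatives of $h(c\,\cdot)/c$ converge locally uniformly near those directions. Dominated convergence and Gronwall's inequality show that $D_t$ is continuous on every regular set.

**Averaged functions.** Call $g$ *averaged* if (3) holds for it on the fixed path. Averaged functions form a vector space. Applying (3) to $L$ gives
$$\sum_{i=m(s)}^{m(s+\tau)-1}\alpha(i)L(Y_{i+1})\to\bar L\tau\quad\text{uniformly in }\tau\in[0,1].\tag{13}$$
The space is therefore closed under limits in the norm $\sup_y\|g(y)\|/L(y)$.

It follows that every $\tilde H(u,\zeta,\cdot)$ is averaged. By Assumption 4, difference quotients of $H$ converge in this norm to $A(p,\cdot)v$ at finite $p\notin\Sigma$. Taking a further limit covers $p\in\mathbb S\setminus\Sigma$. Thus the derivatives are averaged without any additional assumption on the noise.

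**A compactness argument.** We use the subsequence method of Kushner and Yin (2003) and Liu et al. (2025). Let $s_l\to\infty$. On $m(s_l)\le i<m(s_l+1)$, suppose
$$u^{(l)}_{i+1}=u^{(l)}_i+\alpha(i)K^{(l)}_i,\qquad \|K^{(l)}_i\|\le L(Y_{i+1})(1+\|u^{(l)}_i\|),$$
with initial norm at most one. By (13) and the discrete Gronwall inequality, the functions $u^{(l)}(\tau)\doteq u^{(l)}_{m(s_l+\tau)}$ are uniformly bounded. They satisfy
$$\|u^{(l)}(\tau)-u^{(l)}(\tau')\|\le C|\tau-\tau'|+o(1)$$
uniformly on $[0,1]$. A diagonal subsequence converges at rational times, and hence uniformly, to a Lipschitz function $u$.

Fix $\tau<1$ and an averaged function $g$. Suppose that for every $\epsilon>0$ there is a $\Delta>0$ such that, for large $l$,
$$\|K^{(l)}_i-g(Y_{i+1})\|\le\epsilon L(Y_{i+1})\quad\text{for }m(s_l+\tau)\le i<m(s_l+\tau+\Delta).\tag{14}$$
Summing and using (3) and (13) gives
$$\|u(\tau+\Delta')-u(\tau)-\Delta'\,\mathbb E[g(y)]\|\le\epsilon\bar L\Delta'\qquad(0<\Delta'\le\Delta).$$
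So $u$ has right derivative $\mathbb E[g(y)]$ at $\tau$.

**Proof of Lemma 6.** If the lemma fails, it fails by a fixed amount along some $s_l\to\infty$ and starting points $x^{(l)}$. We may assume $x^{(l)}\to p$ in $X$. Set $\zeta_l\doteq1/\langle x^{(l)}\rangle$ and $u^{(l)}_i\doteq\zeta_lx^{(l)}_i$. Then
$$K^{(l)}_i=\tilde H(u^{(l)}_i,\zeta_l,Y_{i+1}).$$
Pass to a subsequence with limit $u$. Equicontinuity gives (14) at every $\tau<1$, with $g=\tilde H(u(\tau),\zeta_p,\cdot)$. Hence $u=\xi_p$. We also have
$$\iota(x^{(l)}_i)=\frac{u^{(l)}_i}{\|(u^{(l)}_i,\zeta_l)\|},\qquad \rho(x^{(l)}_i)-\rho(x^{(l)})=\log\|(u^{(l)}_i,\zeta_l)\|.$$
By (12) and continuity, both errors in the lemma tend to zero uniformly along this subsequence. This is a contradiction. ∎

**Proof of Lemma 7.** If the lemma fails, take counterexamples with $k_l\to\infty$, $\delta_l\to0$, and $p_l\to p\in\Lambda$. The distinct starting points $x^{(l)}$ and $x'^{(l)}$ both tend to $p$, and $\|x^{(l)}-x'^{(l)}\|=o(\langle x^{(l)}\rangle)$. Apply the compactness argument with $s_l=k_l$ and
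$$u^{(l)}_i\doteq\frac{x^{(l)}_i-x'^{(l)}_i}{\|x^{(l)}-x'^{(l)}\|}.$$
These vectors are bounded. By Lemma 6, $\|x^{(l)}_i-x'^{(l)}_i\|=o(\langle x^{(l)}_i\rangle)$ uniformly over the block. Since $\|D\iota(x)\|\le1/\langle x\rangle$, the segment joining the two iterates has vanishing diameter in $X$.

Suppose $\varphi_\tau p\notin\Sigma$. For small $\Delta$ and large $l$, all segments in the window of (14) lie in an arbitrarily small neighborhood of $\varphi_\tau p$. Integrate the derivative of $H$ along these segments. Assumption 4 then gives (14) with $g=A(\varphi_\tau p,\cdot)u(\tau)$.

Because $\Lambda$ is regular, $\dot u=A(\varphi_\tau p)u$ for a.e. $\tau$. The function $u$ is Lipschitz, so $u(1)=D_1(p)u(0)$. Since $D_1(p_l)\to D_1(p)$, this contradicts the choice of the counterexamples. ∎

### B.2 Proof of Theorem 5

Choose a positive Lipschitz constant $L_h$ for $h$ with $b\doteq B_1L_h<\frac14$, and fix $a\in(2b,\frac12)$. For $1\le N\le n$, we have $e^{L_h(t(n)-t(N))}\le C(n/N)^b$.

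**Removing the noise.** Let $d_{\mathcal Y}$ be the stationary distribution. The law of the iterated logarithm and summation by parts give, almost surely,
$$c_n(y)\doteq\sum_{i\ge n}\alpha(i)\big(\mathbb I\{Y_{i+1}=y\}-d_{\mathcal Y}(y)\big)=O(n^{-a}).$$
Following the perturbed state method of Kushner and Yin (2003), put
$$U_n(x)\doteq\sum_yc_n(y)H(x,y),\qquad z_n\doteq x_n+U_n(x_n).$$
Since $U_n-U_{n+1}=\alpha(n)(H(\cdot,Y_{n+1})-h)$, for large $n$ we have
$$\begin{aligned}z_{n+1}&=z_n+\alpha(n)h(x_n)+U_{n+1}(x_{n+1})-U_{n+1}(x_n)\\&=\varphi_{\alpha(n)}z_n+O(n^{-1-a}\langle z_n\rangle).\end{aligned}$$
Here and below, constants do not depend on $x_0$. Gronwall's inequality, applied to $\|z_n\|+1+\|h(0)\|/L_h$, gives $\langle z_n\rangle\le C(n/N)^b\langle z_N\rangle$ for $n\ge N$ and $N$ large. In particular, $\langle x_n\rangle\le Cn^b\langle x_0\rangle$.

**Constructing $\Psi$.** Transport each one-step error back to time $t(N)$. The resulting errors sum to at most
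$$C\sum_{i\ge N}(i/N)^{2b}\,i^{-1-a}\langle z_N\rangle\le CN^{-a}\langle z_N\rangle.$$
Replacing $z_n,z_N$ by $x_n,x_N$ adds an error of the same order. Hence, for large $N$ and all $n\ge N$,
$$\|\varphi_{t(N)-t(n)}x_n-x_N\|\le CN^{-a}\langle x_N\rangle\le C'N^{b-a}\langle x_0\rangle.\tag{15}$$
Define $\Psi_n(x_0)\doteq\varphi_{-t(n)}x_n$. Each $\Psi_n$ is a $C^1$ diffeomorphism, because each step is. By (15),
$$\|\Psi_n(x_0)-\Psi_N(x_0)\|\le CN^{2b-a}\langle x_0\rangle.$$
So $\Psi_n$ converges locally uniformly to a continuous $\Psi$. Letting $n\to\infty$ in (15) proves the tracking statement.

Now fix $N$ with $CN^{-a}\le\frac12$ in (15). For $n\ge N$,
$$\|\varphi_{t(N)}\Psi_n(x_0)\|\ge\|x_N\|-\tfrac12\langle x_N\rangle.$$
The preimages under $\Psi_n$ of any bounded set are therefore bounded uniformly in $n$.

**Comparing volumes.** Since $\sum_i\alpha(i)^2<\infty$,
$$\log\Big|\det\frac{\partial x_n}{\partial x_0}\Big|=\sum_{i<n}\alpha(i)\operatorname{div}H(x_i,Y_{i+1})+O(1).$$
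Replacing $H$ by $h$ changes the sum by $\sum_{i<n}(\operatorname{div}U_i-\operatorname{div}U_{i+1})(x_i)$. Summation by parts bounds this change by $C\langle x_0\rangle$, because
$$|\operatorname{div}U_{i+1}(x_{i+1})-\operatorname{div}U_{i+1}(x_i)|\le Ci^{\,b-a-1}\langle x_0\rangle.$$
By Liouville's formula,
$$\log\det D\varphi_{t(n)}(\Psi_nx_0)=\int_0^{t(n)}\operatorname{div}h(\varphi_s\Psi_nx_0)\,ds.$$
For $s\in[t(i),t(i+1)]$ and large $i<n$, (15) gives $\|\varphi_s\Psi_nx_0-x_i\|\le Ci^{\,b-a}\langle x_0\rangle$. The function $\operatorname{div}h$ is bounded and Lipschitz, and $\sum_i\alpha(i)i^{\,b-a}<\infty$. The integral therefore also differs from $\sum_{i<n}\alpha(i)\operatorname{div}h(x_i)$ by at most $C\langle x_0\rangle$. We conclude that
$$\sup_n\big|\log|\det D\Psi_n(x_0)|\big|\le C\langle x_0\rangle.$$

Fix a ball $\mathcal B$. The uniform bound on preimages and the change of variables formula give a constant $C_{\mathcal B}$ such that
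$$C_{\mathcal B}^{-1}\int f\,dx\le\int f\circ\Psi_n\,dx\le C_{\mathcal B}\int f\,dx$$
for all continuous $f\ge0$ supported in $\mathcal B$. These inequalities pass to $\Psi$ by dominated convergence. The image of Lebesgue measure under $\Psi$ thus has the same null sets as Lebesgue measure.

Finally, let $Z$ be the set of initial points whose solutions of (2) are unbounded. By the tracking statement, the initial points with unbounded iterates are exactly $\Psi^{-1}(Z)$. ∎
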